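# CONSTANT-STEP EXTRAGRADIENT METHODS FOR NON-LIPSCHITZ PSEUDOMONOTONE OPERATORS: THE EXACT CONDITION AWAY FROM ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when extragradient methods really need a linesearch. Let $M$ be a continuous pseudomonotone operator without zeros on an open convex subset of a Hilbert space. In infinite dimensions, assume that $M$ is uniformly continuous and bounded away from zero on bounded sets away from the boundary. Korpelevich's method with a constant stepsize converges weakly on all feasible sets inside such regions if and only if the component of $My$ orthogonal to $Mx$ is uniformly $O(\|y-x\|)$ for $y-x\perp Mx$. The direction of such an operator may be only $1/2$-Hölder continuous. Sufficiency is proved in a form that allows zeros. It gives the rates of the Lipschitz theory, and a strongly convergent method for bilevel problems with a Lipschitz, strongly monotone upper level. In the zero-free setting, the Armijo rule of Cai, Dong and Peng accepts all small steps exactly when $M/\|M\|$ is Lipschitz on those regions, and the classical rule exactly when $M$ is. The three classes are distinct.

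**Key Words and Phrases:** Extragradient method, Armijo stepsize, pseudomonotone mapping, non-Lipschitz operator, bilevel variational inequality problem.

**2020 Mathematics Subject Classification:** 65K15, 47J20, 47H05.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M$ map an open convex set $\Omega\supset C$ into $\mathcal H$. We write $\mathrm{VI}(C,M)$ for the solution set of the problem

$$\text{find } p\in C \text{ such that } \langle Mp,u-p\rangle\ge0,\quad\forall u\in C. \tag{VIP}$$

A second operator $F$ selects one of these solutions through the bilevel problem

$$\text{find } p\in \mathrm{VI}(C,M) \text{ such that } \langle Fp,u-p\rangle\ge0,\quad\forall u\in \mathrm{VI}(C,M). \tag{BVIP}$$

The extragradient method of Korpelevich [10] starts from $x_1\in C$ and computes

$$y_n=P_C(x_n-\chi Mx_n),\qquad x_{n+1}=P_C(x_n-\chi My_n). \tag{EG}$$

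Its convergence with a constant stepsize $\chi$ is proved for Lipschitz operators; see [10, 12] for the monotone case and [19] for the pseudomonotone case.

For other operators one usually reduces $\chi$ until a test is passed. Given $w$ and $\mu\in(0,1)$, put

$$y=P_C(w-\chi Mw),\quad T=\{u:\langle w-\chi Mw-y,u-y\rangle\le0\},\quad z=P_T(w-\chi My). \tag{1.1}$$

This is one step of the subgradient extragradient method [3]. The classical test, which goes back to Khobotov [9], is

$$\chi\|Mw-My\|\le\mu\|w-y\|. \tag{Ar-0}$$

Cai, Dong and Peng [2] use instead

$$\chi\langle My-Mw,y-z\rangle\le\tfrac\mu2\big(\|w-y\|^2+\|y-z\|^2\big). \tag{Ar-1}$$

Qin, Petruşel, Tan and Yao [15] solve (BVIP) with (Ar-1) when $M$ is pseudomonotone and uniformly continuous. They observe a numerical advantage of (Ar-1) over a test that ignores $z$, and attribute it to the use of $z$. This suggests the following question. *Which failures of Lipschitz continuity does (Ar-1) overlook, and which ones really make a linesearch necessary?*

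We answer it on regions where $M$ has no zeros, under Condition (C5) below. Write $\widehat Mx=Mx/\|Mx\|$. Call $M$ *transversally Lipschitz* on a set $D$ if, for some $L>0$,

$$\operatorname{dist}(My,\mathbb RMx)\le L\|y-x\|\quad\text{for all }x,y\in D\text{ with }\langle Mx,y-x\rangle=0. \tag{TL}$$

Theorems 3.3 and 3.4 give the following equivalences. The conditions are imposed on bounded regions away from the boundary of $\Omega$.

| Property, required for all feasible sets in the region | Equivalent condition |
|---|---|
| (Ar-0) accepts every small stepsize | $M$ is Lipschitz |
| (Ar-1) accepts every small stepsize | $\widehat M$ is Lipschitz |
| (EG) converges weakly with every small constant stepsize | $M$ is transversally Lipschitz |

Thus the modulus of continuity does not decide the matter. Section 4 contains an operator that is only $1/2$-Hölder continuous and needs no linesearch. It also contains a monotone operator, Hölder continuous of every order below one, for which no constant stepsize works on all small discs.

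The closest earlier results are sufficient conditions. For pseudomonotone operators that are Hölder continuous of order $\nu$, Dang and Lan [6] obtain residuals of order $n^{-\nu/2}$ with diminishing steps or a linesearch. Our bound is $n^{-1/2}$ on the class considered here. The recent works [7, 14, 16] remove global Lipschitz constants, but their operators are locally Lipschitz. The inequalities of relative Lipschitzness [4] and of inexact models [18] have the form of (Ar-1), but are imposed on all triples of points. We know of no earlier necessary and sufficient condition.

Several of our ideas have precedents. A positive multiplier of $M$ amounts to using different steps in the two projections, a device studied in [8]. Discarding the length of the gradient is classical in quasiconvex minimization [13]. The hyperplanes in (TL) appear in the criteria for pseudomonotonicity [5]. The exponent $1/2$ in Lemma 3.2 has an analogue for intrinsic Lipschitz graphs in Heisenberg groups [1].

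Section 2 collects the tools. Section 3 treats sufficiency, necessity and the two Armijo rules, in this order. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

The symbol $B(p,r)$ denotes a closed ball. Recall that $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,u-y\rangle\le0$ for all $u\in C$. The operator $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$.

For a stepsize $\chi>0$ and $x\in C$, define

$$\Delta(x)=\chi\langle Mx,x-y\rangle,\qquad y=P_C(x-\chi Mx).$$

The projection inequality with $u=x$ gives

$$\|x-y\|^2\le\Delta(x). \tag{2.1}$$

**Lemma 2.1** (see [21]). *Let $M$ be continuous and pseudomonotone on $C$. A point $p\in C$ solves (VIP) if and only if $\langle Mu,u-p\rangle\ge0$ for all $u\in C$. The solution set is closed and convex, and it is nonempty if $C$ is bounded.*

**Lemma 2.2** ([17]). *Let $V_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $V_{n+1}\le(1-\gamma_n)V_n+\gamma_nt_n$. Suppose that $\limsup_k t_{n_k}\le0$ along every subsequence with $\liminf_k(V_{n_k+1}-V_{n_k})\ge0$. Then $V_n\to0$.*

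The next lemma is proved by a standard perturbation argument, as in [19].

**Lemma 2.3.** *Let $M$ be continuous and pseudomonotone on $\Omega$, and suppose that*

$$x_k\in C,\quad x_k\rightharpoonup\bar x,\quad Mx_k\to0\quad\Longrightarrow\quad M\bar x=0. \tag{2.2}$$

*If $x_k\in C$, $x_k\rightharpoonup\bar x$ and $\Delta(x_k)\to0$, then $\bar x\in\mathrm{VI}(C,M)$.*

*Proof.* By (2.2) we may assume that $\liminf\|Mx_k\|>0$. Fix $u\in C$ and put $y_k=P_C(x_k-\chi Mx_k)$. Then

$$\chi\langle Mx_k,u-x_k\rangle\ge\langle x_k-y_k,u-y_k\rangle-\Delta(x_k),$$

and the right side tends to zero by (2.1). So $\langle Mx_k,u-x_k\rangle\ge-\varepsilon_k$ for some $0\le\varepsilon_k\to0$.

The points $u_k=u+\varepsilon_kMx_k/\|Mx_k\|^2$ tend to $u$ and satisfy $\langle Mx_k,u_k-x_k\rangle\ge0$. Hence $\langle Mu_k,u_k-x_k\rangle\ge0$ for large $k$. In the limit $\langle Mu,u-\bar x\rangle\ge0$, and Lemma 2.1 applies. □

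## 3. Main results

The first subsection uses the following conditions, which allow $M$ to have zeros.

**(C1)** $\mathrm{VI}(C,M)\ne\emptyset$.

**(C2)** $M$ is continuous and pseudomonotone on $\Omega$ and satisfies (2.2).

**(C3)** There is $L>0$ such that, for all $x,y\in C$, some $\rho\in[\frac78,\frac98]$ satisfies

$$\|My-\rho Mx\|^2\le L^2\|y-x\|^2+L\,|\langle Mx,y-x\rangle|. \tag{P}$$

**(C4)** $F:\mathcal H\to\mathcal H$ is $L_F$-Lipschitz and $\beta$-strongly monotone. The numbers $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Remark 3.1.**

(i) Condition (2.2) follows from Condition (con1) of [15]. It is automatic if $\dim\mathcal H<\infty$ or $\inf_C\|Mx\|>0$.

(ii) Lipschitz operators satisfy (P) with $\rho=1$.

(iii) On a bounded convex set, (P) also holds for $M=gA$, where $A$ is Lipschitz and $g$ is a uniformly continuous function with $\inf g>0$. Take $\rho=g(y)/g(x)$ for nearby points and $\rho=1$ for the others. Here the last term of (P) is not needed, and $\rho$ can be kept as close to $1$ as we wish.

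### 3.1. An extragradient algorithm without linesearch

We add a steepest descent term in the manner of [11, 20]. It is placed inside the second projection, so the iterates remain feasible.

> **Algorithm 3.1.** Constant-step extragradient method for (BVIP).
>
> **Initialization:** Choose $0<\chi\le1/(72L)$ and $x_1\in C$.
>
> *Step 1.* Compute $y_n=P_C(x_n-\chi Mx_n)$.
>
> *Step 2.* Compute $x_{n+1}=P_C(x_n-\chi My_n-\alpha_nFy_n)$.
>
> Increase $n$ by one and repeat.

We replace the squared distance of the usual analysis by

$$V(x,p)=\|x-p\|^2+\tfrac12\Delta(x).$$

The error permitted by (P) is of the size of $\Delta(x)$, which can be much larger than $\|x-y\|^2$. The point of the next lemma is that $\Delta$ at the new iterate is controlled by the step just taken.

**Lemma 3.1.** *Assume (C3) and $\chi\le1/(72L)$. For $x\in C$ and $\xi\in\mathcal H$, put $y=P_C(x-\chi Mx)$, $G=\chi My+\xi$ and $z=P_C(x-G)$. Then*

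$$2\langle G,y-z\rangle-\|x-z\|^2+\tfrac12\Delta(z)\le\tfrac38\Delta(x)+72\|\xi\|^2. \tag{3.1}$$

*Consequently, for every $p\in C$,*

$$V(z,p)\le V(x,p)-2\langle G,y-p\rangle-\tfrac18\Delta(x)+72\|\xi\|^2. \tag{3.2}$$

*Proof.* Put $N=\chi M$. It satisfies (P) with the constant $\varepsilon=\chi L\le1/72$. Write

$$d_1=\|x-y\|,\quad d_2=\|y-z\|,\quad s=\|\xi\|,\quad R=\sqrt{\Delta(x)}+4s.$$

By (2.1), $d_1+s\le R$. The vectors $\nu=x-Nx-y$ and $\nu'=x-G-z$ are outer normals to $C$ at $y$ and $z$, respectively.

**Claim 1.** *$d_2\le R/4$, and $2\langle G,y-z\rangle-\|x-z\|^2\le R^2/16-d_1^2$.*

By (P) and (2.1), we have $Ny=\rho Nx+e$ with $\|e\|^2\le(\varepsilon^2+\varepsilon)\Delta(x)\le\Delta(x)/64$. Therefore

$$\nu'-\rho\nu=(y-z)+c,\qquad c=(1-\rho)(x-y)-e-\xi,\qquad\|c\|\le R/4.$$

The two normality inequalities give

$$0\le\langle\nu',z-y\rangle\le\langle\nu'-\rho\nu,z-y\rangle\le\|c\|d_2-d_2^2. \tag{3.3}$$

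Hence $d_2\le\|c\|\le R/4$. Since $G=x-z-\nu'$,

$$2\langle G,y-z\rangle-\|x-z\|^2=d_2^2-d_1^2+2\langle\nu',z-y\rangle\le2\|c\|d_2-d_2^2-d_1^2\le\|c\|^2-d_1^2.$$

**Claim 2.** *$\sqrt{\Delta(z)}\le\frac98(d_1+s)+\frac38R$.*

From $Ny=x-z-\xi-\nu'$ and (3.3),

$$|\langle Ny,z-y\rangle|\le(d_1+d_2+s)d_2+\|c\|d_2-d_2^2=(d_1+s+\|c\|)d_2\le\tfrac5{16}R^2.$$

Applying (P) to the pair $y,z$ gives $Nz=\rho'Ny+e'$ with

$$\|e'\|^2\le\frac{\varepsilon^2+5\varepsilon}{16}R^2\le\Big(\frac{3R}{32}\Big)^2.$$

Let $y^+=P_C(z-Nz)$. Since $\langle\nu',z-y^+\rangle\ge0$, we have $\langle Ny,z-y^+\rangle\le(d_1+d_2+s)\|z-y^+\|$. Thus

$$\Delta(z)=\langle\rho'Ny+e',z-y^+\rangle\le\Big(\tfrac98\big(d_1+s+\tfrac R4\big)+\tfrac3{32}R\Big)\|z-y^+\|.$$

The claim follows, because $\|z-y^+\|\le\sqrt{\Delta(z)}$.

Claim 2 and the Cauchy–Schwarz inequality give $\frac12\Delta(z)\le\frac{27}{32}(d_1+s)^2+\frac9{32}R^2$. So the left side of (3.1) is at most

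$$\tfrac{27}{32}(d_1+s)^2-d_1^2+\tfrac{11}{32}R^2.$$

The Cauchy–Schwarz inequality also gives

$$\tfrac{27}{32}(d_1+s)^2\le d_1^2+\tfrac{27}5s^2,\qquad\tfrac{11}{32}R^2\le\tfrac38\Delta(x)+66s^2.$$

This proves (3.1). Adding the projection inequality $\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2+2\langle G,p-z\rangle$ yields (3.2). □

We shall also use two consequences of (2.1):

$$V(x,p)\le2\|y-p\|^2+\tfrac52\Delta(x),\qquad\|y-p\|^2\le3V(x,p). \tag{3.4}$$

**Theorem 3.1.** *Assume (C1)–(C3), and let $\{x_n\}$, $\{y_n\}$ be generated by (EG) with $0<\chi\le1/(72L)$. Let $p\in\mathrm{VI}(C,M)$.*

*(i) The sequence $\{x_n\}$ converges weakly to a solution, and $\min_{k\le n}\|x_k-y_k\|^2\le8V(x_1,p)/n$.*

*(ii) If $M$ is monotone and $\bar y_n=\frac1n\sum_{k\le n}y_k$, then $\langle Mu,\bar y_n-u\rangle\le V(x_1,u)/(2\chi n)$ for all $u\in C$.*

*(iii) If $\langle Mu,u-p\rangle\ge\sigma\|u-p\|^2$ on $C$ for some $\sigma>0$, then*

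$$V(x_{n+1},p)\le\big(1-\min\{\chi\sigma,\tfrac1{20}\}\big)V(x_n,p).$$

*Proof.* Use (3.2) with $\xi=0$. Since $\langle My_n,y_n-p\rangle\ge0$, the sequence $V(x_n,p)$ is nonincreasing and $\sum\Delta(x_n)\le8V(x_1,p)$. With (2.1), this gives the bound in (i).

Moreover, $\|x_n-p\|$ converges for every solution $p$, and every weak cluster point is a solution by Lemma 2.3. Opial's lemma completes (i).

For (ii), sum (3.2) with $u$ in place of $p$ and use $\langle My_k,y_k-u\rangle\ge\langle Mu,y_k-u\rangle$. For (iii), combine (3.2) with the first inequality in (3.4). □

**Theorem 3.2.** *Under (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique solution of (BVIP).*

*Proof.* The solution $p$ exists and is unique by Lemma 2.1 and (C4). Put $V_n=V(x_n,p)$ and apply (3.2) with $\xi=\alpha_nFy_n$. We have

$$\langle Fy_n,y_n-p\rangle\ge\beta\|y_n-p\|^2+\langle Fp,y_n-p\rangle,\qquad\|Fy_n\|^2\le2L_F^2\|y_n-p\|^2+2\|Fp\|^2.$$

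For large $n$, we have $144\alpha_nL_F^2\le\beta$ and $20\alpha_n\beta\le1$. Then (3.2) and (3.4) give

$$V_{n+1}\le\Big(1-\frac{\alpha_n\beta}2\Big)V_n-\frac{\Delta(x_n)}{16}+\alpha_nt_n, \tag{3.5}$$

where $t_n=2\langle Fp,p-y_n\rangle+144\alpha_n\|Fp\|^2$.

**Claim 1.** *The sequence $\{V_n\}$ is bounded.*

By (3.4), $t_n\le\frac\beta4V_n+Q$ for a constant $Q$. Hence $V_{n+1}\le\max\{V_n,4Q/\beta\}$ for large $n$.

**Claim 2.** *$V_n\to0$.*

Suppose that $\liminf_k(V_{n_k+1}-V_{n_k})\ge0$. Then (3.5) and Claim 1 give $\Delta(x_{n_k})\to0$. So $x_{n_k}-y_{n_k}\to0$, and by Lemma 2.3 every weak cluster point of $\{y_{n_k}\}$ lies in $\mathrm{VI}(C,M)$. Since $p$ solves (BVIP), $\limsup_kt_{n_k}\le0$. Lemma 2.2 finishes the proof. □

**Remark 3.2.** The proofs use (C3) only through (3.1), which does not involve a solution and can be tested. If $L$ is unknown, halve $\chi$ and repeat the step whenever (3.1) fails. By Lemma 3.1 this happens finitely often, and both theorems apply from the last reduction on.

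### 3.2. The exact condition for constant stepsizes

For a set $D$, let $D_r=\{x:\operatorname{dist}(x,D)\le r\}$. Call $D$ *admissible* if it is nonempty, bounded, closed and convex, and $D_r\subset\Omega$ for some $r>0$. The rest of this section uses the following condition.

**(C5)** $M$ is pseudomonotone on $\Omega$. On each admissible set, $M$ is uniformly continuous and $\|Mx\|$ has a positive lower bound.

In finite dimensions, (C5) just says that $M$ is continuous, pseudomonotone and has no zeros in $\Omega$.

Given an admissible $D$, we can fix $r>0$ and $0<a\le b$ such that $D_r$ is admissible and, for $x,y\in D_r$,

$$a\le\|Mx\|\le b,\qquad\|Mx-My\|\le a/8\quad\text{if }\|x-y\|\le r. \tag{3.6}$$

For $p\in D$, put $v=\widehat Mp$. On $B(p,r)$ we can then write

$$Mu=\langle Mu,v\rangle\,m(u),\qquad m(u)=v+q(u),\qquad q(u)\perp v, \tag{3.7}$$

where $a/2\le\langle Mu,v\rangle\le b$ and $\|q(u)\|\le1/7$.

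We shall meet the one-sided condition

$$\langle Mu,x-u\rangle\le0\quad\Longrightarrow\quad\langle Mx,x-u\rangle\le L\|x-u\|^2,\qquad x,u\in D_r. \tag{3.8}$$

It forces some regularity in the direction $v$, about which (TL) says nothing.

**Lemma 3.2.** *Assume (C5) and (3.8). Let $p\in D$ and $K\ge\max\{3/r,2L/a\}$. If $x,x'\in B(p,1/(4K))$ and $x-x'\in\mathbb Rv$, then*

$$\|q(x)-q(x')\|\le4\sqrt{K\|x-x'\|}.$$

*Proof.* On $B(p,r)$, condition (3.8) holds with $m$ and $K$ in place of $M$ and $L$. We may assume that $x'=x-hv$ with $0<h\le1/(2K)$, and that $\theta=\|q(x')-q(x)\|>0$. Put

$$w=\frac{q(x')-q(x)}\theta,\qquad s=\sqrt{h/K},\qquad u=x-s\big(w-\langle q(x),w\rangle v\big).$$

Then $\|u-p\|\le3/K\le r$ and $\langle m(x),u-x\rangle=0$. Pseudomonotonicity gives $\langle m(u),u-x\rangle\ge0$, and so $\langle m(u),x'-u\rangle\le-h<0$. By (3.8),

$$s\theta-h=\langle m(x'),x'-u\rangle\le K\|x'-u\|^2\le2K(s^2+h^2)\le3h.$$

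Thus $\theta\le4h/s=4\sqrt{Kh}$. □

**Theorem 3.3.** *Under (C5), the following statements are equivalent.*

*(a) For every admissible $D$ there is one $\chi>0$ such that (EG) converges to a solution, from every $x_1\in C$, whenever $C\subset D$ is a segment or a two-dimensional disc.*

*(b) $M$ is transversally Lipschitz on every admissible set.*

*(c) Condition (C3) holds on every admissible set.*

*(d) For every admissible $D$ there is $\chi_0>0$ such that (EG) converges weakly to a solution for all $\chi\in(0,\chi_0]$, all nonempty closed convex $C\subset D$ and all $x_1\in C$.*

*When they hold, $\chi_0$ can be chosen so that the estimates of Theorem 3.1 apply.*

*Proof.* The implication (c)⇒(d) and the last assertion follow from Lemma 2.1, Remark 3.1(i) and Theorem 3.1. The implication (d)⇒(a) is immediate.

**(a)⇒(b).** Fix $D$, and let $\chi$ be the stepsize that (a) provides for $D_r$.

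**Claim 1.** *Condition (3.8) holds with $L=1/\chi$.*

Suppose that $\langle Mu,x-u\rangle\le0$ and $\chi\langle Mx,x-u\rangle>\|x-u\|^2$. Take $C=[u,x]$ and $x_1=x$. Then $y_1=u$ and $x_2=x$, so the iterates never move. But $\langle Mx,u-x\rangle<0$, so $x$ is not a solution. This contradicts (a).

Put $K=\max\{3/r,4/(\chi a)\}$. Fix $p\in D$ and $0<t\le1/(8K)$, and let $\Sigma$ be the sphere of radius $t$ about $p$ in the hyperplane $p+v^\perp$. Pseudomonotonicity and Claim 1 give

$$0\le\langle q(u),u-p\rangle\le Kt^2,\qquad u\in\Sigma. \tag{3.9}$$

**Claim 2.** *For $x,u\in\Sigma$, we have $|\langle q(x),x-u\rangle|\le2|\langle q(u),x-u\rangle|+21Kt^2$.*

Let $h=\langle q(u),x-u\rangle$ and $x'=x-hv$. Then $|h|\le t$ and $\langle m(u),x'-u\rangle=0$. Pseudomonotonicity and Claim 1 give

$$0\le\langle m(x'),x'-u\rangle=\langle q(x'),x-u\rangle-h\le K\|x'-u\|^2\le5Kt^2.$$

Since $x,x'\in B(p,2t)$, Lemma 3.2 yields

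$$|\langle q(x)-q(x'),x-u\rangle|\le8t\sqrt{K|h|}\le|h|+16Kt^2.$$

The claim follows by adding these estimates.

**Claim 3.** *$\|q(x_0)\|\le167Kt$ for every $x_0\in\Sigma$.*

If $q(x_0)$ is a multiple of $x_0-p$, use (3.9). Otherwise let $\Gamma\subset\Sigma$ be the circle in the plane through $p$ spanned by $x_0-p$ and $q(x_0)$. For $u\in\Gamma$, let $\tau(u)$ be the absolute value of the component of $q(u)$ tangent to $\Gamma$.

Let $x,u\in\Gamma$ subtend the angle $\phi$ at $p$. By (3.9), $|\langle q(u),x-u\rangle|$ differs from $t\,\tau(u)|\sin\phi|$ by at most $2Kt^2$. The same holds with $x$ and $u$ exchanged. So Claim 2 gives

$$\tau(x)\le2\tau(u)+54Kt\qquad\text{if }|\sin\phi|\ge\tfrac12.$$

For any two points of $\Gamma$, some third point makes such an angle with both. Hence

$$\tau(x_0)\le4\tau(u)+162Kt\qquad\text{for all }u\in\Gamma. \tag{3.10}$$

Suppose that $\tau(u)>Kt$ on all of $\Gamma$, and let $C$ be the disc bounded by $\Gamma$. For $u\in\Gamma$, the component of $\chi Mu$ in the plane of $C$ has norm greater than $\chi aKt/2\ge2t$. Therefore $P_C(x-\chi Mu)\in\Gamma$ for all $x,u\in\Gamma$, and (EG) started on $\Gamma$ stays on $\Gamma$. A solution on $\Gamma$ would have $\tau=0$, so this contradicts (a).

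Thus $\tau(u)\le Kt$ for some $u\in\Gamma$. Now (3.9) and (3.10) prove the claim.

By (3.7) and Claim 3, $\operatorname{dist}(Mx_0,\mathbb RMp)\le167bK\|x_0-p\|$ whenever $x_0-p\perp Mp$ and $\|x_0-p\|\le1/(8K)$. For more distant points of $D$, the same inequality follows from $\|Mx_0\|\le b$. This proves (b).

**(b)⇒(c).** Let $L$ be the constant of (TL) on $D_r$.

We first check (3.8). Suppose that $\langle Mu,x-u\rangle\le0<\langle Mx,x-u\rangle$. By continuity, some $u'\in[u,x)$ satisfies $\langle Mu',x-u'\rangle=0$. Then (TL) gives $\langle Mx,x-u'\rangle\le L\|x-u'\|^2$, and this implies $\langle Mx,x-u\rangle\le L\|x-u\|^2$.

Put $K=\max\{3/r,2L/a\}$, and let $p,y\in D$ with $\|y-p\|\le1/(4K)$. Set $h=\langle v,y-p\rangle$ and $x=y-hv$. Condition (TL) gives $\|q(x)\|\le K\|y-p\|$. By Lemma 3.2,

$$\|q(y)\|\le K\|y-p\|+4\sqrt{K|h|}.$$

The number $\rho=\langle My,v\rangle/\|Mp\|$ lies in $[\frac78,\frac98]$ by (3.6), and

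$$\|My-\rho Mp\|^2\le b^2\|q(y)\|^2\le2b^2K^2\|y-p\|^2+\frac{32b^2K}a\,|\langle Mp,y-p\rangle|.$$

If $\|y-p\|>1/(4K)$, take $\rho=1$ and use $\|My-Mp\|\le8bK\|y-p\|$. So (P) holds on $D$ with a suitable constant. □

For gradients, the condition is a bound on the curvature of the level sets.

**Corollary 3.1.** *Let $M=\nabla f$ satisfy (C5). Statements (a)–(d) hold if and only if, for every admissible $D$, there is $\varrho>0$ such that*

$$B(x-\varrho\widehat Mx,\varrho)\subset\{u\in\Omega:f(u)\le f(x)\}\qquad\text{for all }x\in D.$$

*Proof.* Assume (b), so that (3.8) holds, and put $\varrho=\min\{r/2,a/(2L)\}$. Every interior point $u$ of the ball satisfies $\langle Mx,x-u\rangle>L\|x-u\|^2$. Hence $\langle Mu,x-u\rangle>0$ by (3.8). This applies to each point of $[u,x)$, so $f(u)<f(x)$.

Conversely, let $x,y\in D$ and $\langle Mx,y-x\rangle=0$. Pseudomonotonicity along segments gives $f(x)\le f(y)$. It also shows that $\{f\le f(y)\}$ lies in the half-space $\{u:\langle My,u-y\rangle\le0\}$. The ball at $x$ therefore lies in this half-space, which means that

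$$\tfrac\varrho2\|\widehat Mx-\widehat My\|^2\le\langle\widehat My,y-x\rangle=\langle\widehat My-\widehat Mx,y-x\rangle.$$

Thus $\|\widehat Mx-\widehat My\|\le2\|x-y\|/\varrho$, and (TL) follows. □

### 3.3. The two Armijo rules

In the notation of (1.1), put $\nu=w-\chi Mw-y$ and $\nu'=w-\chi My-z$. Since $z$ is a projection onto $T$,

$$\nu'=\lambda\nu\ \text{ for some }\lambda\ge0,\qquad\langle\nu',y-z\rangle=0,\qquad\langle\nu,y-z\rangle\ge0.$$

As $\chi(My-Mw)=\nu-\nu'+(y-z)$, the left side of (Ar-1) is

$$\chi\langle My-Mw,y-z\rangle=\|y-z\|^2+\langle\nu,y-z\rangle. \tag{3.11}$$

The next lemma needs no assumption on $M$ beyond the one stated.

**Lemma 3.3.** *Suppose that $\|My-\rho Mw\|\le L\|y-w\|$ for some $\rho$ with $|\rho-1|\le\mu/4$. If $\chi L\le\mu/2$, then (Ar-1) holds.*

*Proof.* We have $\nu'-\rho\nu=(y-z)+c$, where

$$c=(1-\rho)(w-y)-\chi(My-\rho Mw),\qquad\|c\|\le\tfrac{3\mu}4\|w-y\|.$$

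Taking the inner product with $z-y$ gives $\|y-z\|^2+\rho\langle\nu,y-z\rangle=\langle c,z-y\rangle$. Since $\rho\ge3/4$, the quantity (3.11) is at most $\mu\|w-y\|\|y-z\|$. This implies (Ar-1). □

Say that a test *accepts all small steps* if the following holds. For every admissible $D$ and every $\mu\in(0,1)$, there is $\chi_0>0$ such that the test is passed for all $\chi\in(0,\chi_0]$, all nonempty closed convex $C\subset D$ and all $w\in D$.

**Theorem 3.4.** *Assume (C5).*

*(i) (Ar-0) accepts all small steps if and only if $M$ is Lipschitz on every admissible set.*

*(ii) (Ar-1) accepts all small steps if and only if $\widehat M$ is Lipschitz on every admissible set.*

*Proof.* Sufficiency in (i) is clear. In (ii), apply Lemma 3.3 with $\rho=\|My\|/\|Mw\|$ for nearby points and with $\rho=1$ for the others. Uniform continuity and (3.6) give a constant $L$ that depends only on $D$ and $\mu$.

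For necessity, fix $\mu$ and a stepsize $\chi$ that is always accepted on $D_r$. Let $x,x'\in D$ and

$$0<d=\|x-x'\|\le\min\{r/4,\chi a/16\},\qquad y=x-3d\,\widehat Mx.$$

For $w\in\{x,x'\}$, we have $\|w-y\|\le4d$. By (3.6), we also have $\langle\widehat Mw,w-y\rangle\ge d$. Hence $\chi\langle Mw,w-y\rangle\ge\|w-y\|^2$. So for $C=[y,w]$, the first projection in (1.1) is exactly $y$.

If (Ar-0) holds, then $\|Mw-My\|\le4d/\chi$ for both choices of $w$. Thus $\|Mx-Mx'\|\le8d/\chi$.

If (Ar-1) holds, then (3.11) gives $\|y-z\|\le\|w-y\|$. The identity $\nu'=\lambda\nu$ reads

$$\chi(\lambda Mw-My)=(\lambda-1)(w-y)+(z-y).$$

It follows that

$$\|\lambda Mw-My\|\le\frac{4d(\lambda+2)}\chi\le\frac{(\lambda+2)a}4.$$

Hence $\lambda a\le b+(\lambda+2)a/4$, and so $\lambda\le2b/a$. Therefore

$$\|\widehat Mw-\widehat My\|\le\frac{2\|\lambda Mw-My\|}{\|My\|}\le\frac{16(a+b)}{\chi a^2}\,d$$

for both choices of $w$, and the triangle inequality bounds $\|\widehat Mx-\widehat Mx'\|$.

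In each case we have a uniform Lipschitz bound for nearby points. It extends to the convex set $D$. □

**Remark 3.3.**

(i) Identity (3.11) and Lemma 3.3 explain the role of $z$. Through $z$, the test disregards small relative changes in the length of $M$, however rough they are. In particular, suppose that $M=gA$ as in Remark 3.1(iii) on every bounded convex set. Then the stepsizes of [15, Algorithm 3.1] are bounded away from zero along every bounded run, even if $M$ has zeros.

(ii) We omit the second rule of [15], $\chi\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2$, because it does not safeguard the step (1.1). Let $M$ be the rotation by $\pi/2$ and $C=\mathbb R^2$. The rule accepts $\chi=2$, and then $\|z\|=\sqrt{13}\,\|w\|$, although the solution is $0$. So [15, Lemma 3.4] does not hold as stated.

## 4. Examples

All three operators below satisfy (C5) on the whole space.

**Example 4.1** ((Ar-1) is linearly convergent where (Ar-0) is not). On $\mathbb R^2$, let

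$$M(x)=\big(1+\sqrt{|x^1|}\big)(x^1,1),\qquad C=[-1,1]\times[0,1].$$

This is a positive multiple of a monotone operator, so it is pseudomonotone. The solution is $0$. The field $\widehat M$ is Lipschitz, while $M$ is not.

Iterate $w\mapsto z$ from $(1,0)$, backtracking from a trial step of at most $1/4$. The iterates have the form $(t_n,0)$. The first coordinate $s_n$ of $y_n$ lies in $[t_n/2,t_n)$, and

$$(1-2\chi_n)t_n\le t_{n+1}\le(1-\chi_n/2)t_n.$$

With (Ar-1), Theorem 3.4 gives $\inf\chi_n>0$, so the convergence is linear.

With (Ar-0), the second coordinate of the test gives $\chi_n(\sqrt{t_n}-\sqrt{s_n})\le\mu(t_n-s_n)$. Hence $\chi_n\le2\mu\sqrt{t_n}$, and

$$t_{n+1}^{-1/2}\le(1+2\chi_n)\,t_n^{-1/2}\le t_n^{-1/2}+4\mu.$$

Thus $t_n\ge(1+4\mu n)^{-2}$.

**Example 4.2** (a $1/2$-Hölder direction field that needs no linesearch). On $\mathbb R^2$, let

$$M(x)=(k(x),1),\qquad k(x)=x^1+\tfrac13\omega(x),\qquad\omega(x)=\sqrt{(x^1)^2+|x^2|}.$$

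The points with $\langle Mx,y-x\rangle=0$ are $y=x+t(1,-k(x))$. Since $|k|\le\frac43\omega$,

$$|\omega(y)^2-\omega(x)^2|\le|t|\big(|x^1|+|y^1|+|k(x)|\big)\le\tfrac73|t|\big(\omega(x)+\omega(y)\big).$$

Therefore $|k(y)-k(x)-t|\le\frac79|t|$. This gives (TL) with $L=2$.

It also gives $\langle My,y-x\rangle=t(k(y)-k(x))\ge\frac29t^2$. So, along any line, the component of $M$ in the direction of the line either has constant sign or changes sign once, from negative to positive. Hence $M$ is pseudomonotone.

By Theorem 3.3, (EG) converges with a small constant step on every compact convex set, with the residual bound of Theorem 3.1(i). However, $M(0,h)=(\frac13\sqrt{|h|},1)$. Thus no positive multiple of $M$ is Lipschitz near the origin, and (Ar-1) does not accept all small steps. The example also shows that the exponent in Lemma 3.2 is sharp.

**Example 4.3** (an almost Lipschitz operator for which constant steps fail). On $\mathbb C\times\mathbb R=\mathbb R^3$, let

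$$M(\zeta,s)=(\zeta+i\zeta\log|\zeta|,\,1),\qquad M(0,s)=(0,1).$$

On bounded sets, $M$ is Hölder continuous of every order below one. For $\zeta\ne0$, the symmetric part of the derivative of the first component has eigenvalues $\frac12$ and $\frac32$. So $M$ is monotone, and its component along any line is $\frac32$-Lipschitz. Consequently (EG) converges on every segment when $\chi<2/3$.

Nevertheless, (TL) fails at the origin. Given any $\chi>0$, choose $t\in(0,1)$ with $\chi|\log t|>2$, and let $C=\{(\zeta,0):|\zeta|\le t\}$. As in Claim 3 of Theorem 3.3, the iterates started on the boundary circle stay there, and this circle contains no solution. Thus discs cannot be dropped from statement (a).

## 5. Conclusions

For pseudomonotone operators without zeros that satisfy (C5), transversal Lipschitz continuity is exactly what the constant-step extragradient method requires in order to converge on all feasible sets. Convergence on segments and discs already implies the estimates of the Lipschitz theory. The rule (Ar-1) accepts all small steps on a class strictly between the Lipschitz operators and the transversally Lipschitz ones.

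When $M$ has zeros, we have proved only that (P) is sufficient, for both (VIP) and (BVIP). An exact condition near zeros remains open. We have not treated inertial terms, and the constant $1/72$ has not been optimized.
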